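# A SHORT CONVERGENCE PROOF AND THE SHARP STEP SIZE FOR AN INERTIAL SPLIT FEASIBILITY ALGORITHM IN SMOOTH 2-UNIFORMLY CONVEX BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ezeora and Ogbonna stated a strong convergence theorem for an inertial algorithm involving a maximal monotone operator, countably many relatively nonexpansive mappings and a split constraint. As printed, the theorem is false in general. We give a short proof of a corrected version. We assume that the domain space is smooth and 2-uniformly convex with best convexity constant $c$, that the target space is smooth, strictly convex and reflexive, that the problem is solvable, that the mappings have a common fixed point, and that the step size $\gamma>0$ satisfies $\gamma\|A\|^2\le 2c$. The bound $2c$ cannot be increased in any such domain space, and the common fixed point assumption cannot be dropped.

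**Keywords.** Split feasibility problem; Shrinking projection method; Relatively nonexpansive mapping; Maximal monotone operator; Step size.

## 1. INTRODUCTION

Given closed convex sets $C$ and $Q$ in two real Hilbert spaces and a bounded linear operator $A$ between these spaces, the split feasibility problem of Censor and Elfving [1] asks for a point

$$x\in C \quad\text{with}\quad Ax\in Q. \tag{1.1}$$

A standard approach, due to Byrne [2], alternates the projection onto $C$ with the step $x\mapsto x+\gamma A^*(P_Q-I)Ax$.

To obtain convergence in norm, such steps are often combined with the shrinking projection method of Takahashi, Takeuchi and Kubota [3]. Ezeora and Ogbonna [4] proposed an inertial algorithm of this kind in Banach spaces. In their problem, $C$ consists of the zeros of a maximal monotone operator that are fixed by an average of countably many relatively nonexpansive mappings.

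In this paper, we correct the main theorem of [4] and prove it by a short argument. Two amendments are needed, and we show by counterexamples that neither can be avoided. The mappings must have a common fixed point, which [4] uses tacitly. Also, the step size must be bounded through the convexity constant $c$ of the domain space, whereas [4] uses its smoothness constant $k$. Given a common fixed point, the printed theorem holds for all data in a given space exactly when $2ck\ge1$. In those spaces, which include Hilbert spaces, our theorem covers the whole printed range of step sizes.

The proof rests on one observation. Each of the three operator steps $x\mapsto y$ of the algorithm satisfies, for a solution $p$,

$$\phi(x,y)\ \le\ \text{residual at }x\ \le\ 2\langle p-x,Jy-Jx\rangle, \tag{1.2}$$

where $J$ is the duality mapping and $\phi$ is defined in (2.1). The inequality between the outer terms says that the algorithm does not discard $p$. The right-hand inequality forces the residual to vanish once the iterates converge. Thus one estimate does both jobs. We need no uniform continuity of $J$, no weak subsequences, no Kadec–Klee property and no prior theorem on countable families.

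Section 2 recalls the setting and earlier work and proves two elementary lemmas. Section 3 contains the convergence theorem and the counterexamples. Section 4 treats hierarchical variational inequalities.

## 2. PRELIMINARIES

All spaces are real and nonzero. Let $E$ be a smooth, strictly convex and reflexive Banach space. Its normalized duality mapping $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. It is a norm-to-weak continuous bijection, and $2J$ is the Gâteaux derivative of the strictly convex function $\|\cdot\|^2$ (see [5]). Following Alber [6], put

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2. \tag{2.1}$$

Then $\phi(x,y)\ge(\|x\|-\|y\|)^2$, and $\phi(x,y)=0$ only if $x=y$.

A smooth 2-uniformly convex space is strictly convex and reflexive. By Xu [7], 2-uniform convexity of $E$ is equivalent to the existence of $c>0$ with

$$c\|x-y\|^2\le\phi(x,y),\qquad x,y\in E, \tag{2.2}$$

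and 2-uniform smoothness is equivalent to the existence of $k>0$ with

$$\phi(x,y)\le 2k^2\|x-y\|^2,\qquad x,y\in E. \tag{2.3}$$

The largest such $c$ is the *best convexity constant*, and the least such $k$ is the *best smoothness constant*. (Inequality (2.3) is the one quoted, with a misprint, in [4, Lemma 2.5].) In a Hilbert space, $c=1$ and $k=1/\sqrt2$.

For a nonempty closed convex set $C\subset E$, the points $P_Cx$ and $\Pi_Cx$ are the unique minimizers over $C$ of $\|\cdot-x\|^2$ and $\phi(\cdot,x)$. The first-order optimality conditions characterize them among the points $z\in C$:

$$\begin{aligned} z=P_Cx&\iff\langle q-z,J(z-x)\rangle\ge0\quad\text{for all }q\in C,\\ z=\Pi_Cx&\iff\langle q-z,Jz-Jx\rangle\ge0\quad\text{for all }q\in C.\end{aligned} \tag{2.4}$$

If $B:E\to2^{E^*}$ is maximal monotone and $\lambda>0$, the resolvent $J^B_\lambda=(J+\lambda B)^{-1}J$ is single-valued and everywhere defined [8]. By maximality,

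$$B^{-1}(0)=\{p:\langle z-p,\xi\rangle\ge0\text{ whenever }\xi\in Bz\}, \tag{2.5}$$

so this set is closed and convex.

A mapping $T:E\to E$ is *relatively quasi-nonexpansive* if its fixed point set $F(T)$ is nonempty and $\phi(p,Tx)\le\phi(p,x)$ for all $p\in F(T)$ and $x\in E$. It is *relatively nonexpansive* [9] if, in addition, $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$ imply $z\in F(T)$.

We now describe the setting of [4]. The spaces $E_1,E_2$ have duality mappings $J_1,J_2$, and the data are as follows.

**(H)** $E_2$ is smooth, strictly convex and reflexive. The operator $A:E_1\to E_2$ is bounded and linear, and $B:E_1\to2^{E_1^*}$ is maximal monotone. The mapping $T:E_2\to E_2$ is relatively quasi-nonexpansive, and $S_1,S_2,\ldots:E_1\to E_1$ are relatively nonexpansive. The parameters satisfy $\lambda,\gamma,a>0$, $\alpha_n\in[a,1)$, $\beta,\delta_i,\sigma_i\in(0,1)$ and $\sum_i\delta_i=1$.

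Define

$$Sx=J_1^{-1}\Big(\sum_{i=1}^\infty\delta_i\big(\sigma_iJ_1x+(1-\sigma_i)J_1S_ix\big)\Big),\qquad \Gamma=\{x\in B^{-1}(0)\cap F(S):Ax\in F(T)\}.$$

Starting from $x_0,x_1\in E_1$ and $C_1=E_1$, the algorithm computes, for $n\ge1$,

$$\begin{cases} w_n=x_n+(x_n-x_{n-1}),\\ u_n=J_1^{-1}\big(J_1w_n+\gamma A^*J_2(P_{F(T)}-I)Aw_n\big),\\ v_n=J_1^{-1}\big((1-\alpha_n)J_1u_n+\alpha_nJ_1J^B_\lambda u_n\big),\\ y_n=J_1^{-1}\big((1-\beta)J_1v_n+\beta J_1Sv_n\big),\\ C_{n+1}=\{z\in C_n:\phi(z,y_n)\le\phi(z,v_n)\le\phi(z,u_n)\le\phi(z,w_n)\},\\ x_{n+1}=\Pi_{C_{n+1}}x_1. \end{cases} \tag{2.6}$$

(In [4] the initial set is called $C_0$, although the recursion starts at $n=1$.) The published assertion is the following.

**Statement 2.1** ([4, Theorem 3.1]). *Let $E_1$ be 2-uniformly convex and 2-uniformly smooth with best smoothness constant $k$. Assume (H), that $T$ is closed, that $\Gamma\ne\emptyset$, and that $\gamma\|A\|^2\le1/k$. Then $x_n\to\Pi_\Gamma x_1$.*

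The argument in [4] applies the smoothness inequality of $E_1$ to vectors of $E_1^*$. It also invokes a theorem of Kohsaka and Takahashi [10] on the mapping $S$, which presupposes $\bigcap_iF(S_i)\ne\emptyset$. Examples 3.1 and 3.2 show that these two points affect the statement itself.

The closest other work known to us is that of Zhou, Tan and Li [11], who treat a similar algorithm with one mapping in the domain space and no separate resolvent step. Their step size lies in an open interval determined by the smoothness constant of the dual space, so the form of our bound is not new. They first prove that solutions are retained, and then estimate the residuals separately, using uniform continuity of the duality mapping and a strict step size inequality. The chain (1.2) replaces both stages and includes the endpoint.

Several of our ingredients are known. Proving convergence of the projections before identifying their limit is the strategy of Kimura and Takahashi [12]. The Cauchy argument in Step 2 below is standard; see Bauschke, Chen and Wang [13], and also [4, 11]. For Bregman half-spaces and averaging in the dual space, see Bauschke, Borwein and Combettes [14]. The half-space associated with the split step, and step sizes based on strong convexity, appear in Lorenz, Schöpfer and Wenger [15]. The facts in Lemma 2.1 are also classical (see [6, 7, 9]). We derive them from the identity

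$$\phi(p,y)=\phi(p,x)+\phi(x,y)-2\langle p-x,Jy-Jx\rangle, \tag{2.7}$$

which follows by expanding (2.1).

**Lemma 2.1.** *Let $E$ be smooth, strictly convex and reflexive.*

1. *$\phi(p,y)\le\phi(p,x)$ if and only if $\phi(x,y)\le2\langle p-x,Jy-Jx\rangle$. For fixed $x,y$, these points $p$ form a closed convex set.*
2. *$\phi(p,z)+\phi(z,x)\le\phi(p,x)$ if $z=\Pi_Cx$ and $p\in C$, or if $z=J^B_\lambda x$ and $0\in Bp$.*
3. *If $T$ is relatively quasi-nonexpansive, then $F(T)$ is closed and convex.*
4. *If (2.2) holds, then $\phi(x,y)\le c^{-1}\|Jy-Jx\|^2$.*

*Proof.* (1) This is immediate from (2.7).

(2) We have $\langle p-z,Jz-Jx\rangle\ge0$. This follows from (2.4) in the first case, and from monotonicity and $(Jx-Jz)/\lambda\in Bz$ in the second. Apply (2.7) with $(z,x)$ in place of $(x,y)$.

(3) We have $F(T)=\bigcap_x\{p:\phi(p,Tx)\le\phi(p,x)\}$; for the inclusion $\supset$, take $x=p$. Now use (1).

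(4) Put $s=\|y-x\|$ and $t=\|Jy-Jx\|$. Taking $p=y$ in (2.7) gives $\phi(x,y)\le2st-cs^2\le t^2/c$. ∎

**Lemma 2.2.** *Let $E$ be as in Lemma 2.1. Suppose that $\phi(p,z_i)\le\phi(p,x)$ and $t_i\ge0$ for all $i$, with $\sum_it_i\le1$. Then $Jy=Jx+\sum_it_i(Jz_i-Jx)$ defines a point $y\in E$, and*

$$\phi(x,y)\le\sum_it_i\,\phi(x,z_i)\le2\langle p-x,Jy-Jx\rangle.$$

*Proof.* Since $(\|p\|-\|z_i\|)^2\le\phi(p,x)$, the $z_i$ are bounded and the series converges. The first inequality is Jensen's inequality for the continuous convex function $\xi\mapsto\|x\|^2-2\langle x,\xi\rangle+\|\xi\|^2$, which vanishes at $Jx$. For the second, multiply $\phi(x,z_i)\le2\langle p-x,Jz_i-Jx\rangle$, given by Lemma 2.1(1), by $t_i$ and sum. ∎

## 3. MAIN RESULTS

We begin with the convergence theorem. It requires neither 2-uniform smoothness of $E_1$ nor closedness of $T$.

**Theorem 3.1.** *Let $E_1$ be smooth and 2-uniformly convex with best convexity constant $c$. Assume (H), $\bigcap_iF(S_i)\ne\emptyset$, $\Gamma\ne\emptyset$ and*

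$$\gamma\|A\|^2\le2c.$$

*Then, for all $x_0,x_1\in E_1$, algorithm (2.6) is well defined and $\{x_n\}$ converges strongly to $\Pi_\Gamma x_1$.*

*Proof.* Put $t_i=\delta_i(1-\sigma_i)>0$, so that $J_1Sx=J_1x+\sum_it_i(J_1S_ix-J_1x)$. Apply Lemma 2.2 with $z_i=S_ix$ and a common fixed point of the $S_i$. It shows that $S$ is well defined, and that $Sx=x$ forces $\phi(x,S_ix)=0$ for all $i$. Hence $F(S)=\bigcap_iF(S_i)$. By (2.5) and Lemma 2.1(3), $\Gamma$ is closed and convex. Set

$$p=\Pi_\Gamma x_1,\qquad e_n=(P_{F(T)}-I)Aw_n,\qquad r_n=J^B_\lambda u_n.$$

**Step 1.** *The algorithm is well defined and $p\in C_n$ for all $n$.*

Suppose that the algorithm has been defined up to $x_n$, with $C_n$ closed and convex and $p\in C_n$. We claim that

$$\phi(w_n,u_n)\le2\gamma\|e_n\|^2\le2\langle p-w_n,J_1u_n-J_1w_n\rangle, \tag{3.1}$$

$$\phi(u_n,v_n)\le\alpha_n\phi(u_n,r_n)\le2\langle p-u_n,J_1v_n-J_1u_n\rangle, \tag{3.2}$$

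$$\phi(v_n,y_n)\le\sum_i\beta t_i\,\phi(v_n,S_iv_n)\le2\langle p-v_n,J_1y_n-J_1v_n\rangle. \tag{3.3}$$

Since $J_1u_n-J_1w_n=\gamma A^*J_2e_n$, Lemma 2.1(4) gives

$$\phi(w_n,u_n)\le c^{-1}\gamma^2\|A\|^2\|e_n\|^2\le2\gamma\|e_n\|^2.$$

Since $Ap\in F(T)$, (2.4) gives $\langle Ap-Aw_n-e_n,J_2e_n\rangle\ge0$, that is, $\|e_n\|^2\le\langle p-w_n,A^*J_2e_n\rangle$. This proves (3.1). The chain (3.2) is Lemma 2.2 for the single point $r_n$ with weight $\alpha_n$, which applies by Lemma 2.1(2). The chain (3.3) is Lemma 2.2 for the points $S_iv_n$ with weights $\beta t_i$.

By Lemma 2.1(1), $C_{n+1}$ is closed and convex, and the inequalities between the outer terms of (3.1)–(3.3) say exactly that $p\in C_{n+1}$. This completes the induction.

**Step 2.** *The sequences $\{x_n\},\{w_n\},\{u_n\},\{v_n\},\{y_n\}$ have a common strong limit.*

For $m\ge n$ we have $x_m\in C_n$, so Lemma 2.1(2) gives

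$$c\|x_m-x_n\|^2\le\phi(x_m,x_n)\le\phi(x_m,x_1)-\phi(x_n,x_1).$$

Thus $\phi(x_n,x_1)$ is nondecreasing. It is at most $\phi(p,x_1)$, because $p\in C_n$. Hence $\{x_n\}$ is Cauchy, and its limit $x^*$ lies in every $C_n$ and satisfies

$$\phi(x^*,x_1)\le\phi(p,x_1). \tag{3.4}$$

Now $w_n=2x_n-x_{n-1}\to x^*$. Since $x^*\in C_{n+1}$ and $J_1$ is norm-to-weak continuous,

$$\phi(x^*,y_n)\le\phi(x^*,v_n)\le\phi(x^*,u_n)\le\phi(x^*,w_n)\to0.$$

By (2.2), $u_n,v_n,y_n\to x^*$.

**Step 3.** *The limit is $p$.*

Each right-hand side of (3.1)–(3.3) pairs a strongly convergent sequence with a weakly null one, and so tends to $0$. The middle terms therefore tend to $0$. As $\alpha_n\ge a$ and $\beta t_i>0$, (2.2) yields

$$e_n\to0,\qquad u_n-r_n\to0,\qquad v_n-S_iv_n\to0\quad\text{for each }i.$$

The first limit shows that $Ax^*=\lim(Aw_n+e_n)$ lies in the closed set $F(T)$. The third shows that $x^*\in F(S_i)$ for each $i$. The second gives $r_n\to x^*$, so $\eta_n=(J_1u_n-J_1r_n)/\lambda\in Br_n$ is weakly null. For $\xi\in Bz$, we may therefore pass to the limit in $\langle z-r_n,\xi-\eta_n\rangle\ge0$ to get $\langle z-x^*,\xi\rangle\ge0$. By (2.5), $0\in Bx^*$.

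Thus $x^*\in\Gamma$, and (3.4) gives $x^*=p$. ∎

**Remark 3.1.** The bound on $\gamma$ enters only in the first inequality of (3.1), which serves only to keep $p$ in $C_{n+1}$. So if the other hypotheses hold and $\gamma>0$ is arbitrary, the same proof shows that $x_n\to\Pi_\Gamma x_1$ whenever $\Pi_\Gamma x_1$ is never discarded from the sets $C_n$. This condition is also necessary, since the $C_n$ are closed and nested. Moreover, the inertial term is used only to get $w_n\to x^*$. It may be replaced by $\theta_n(x_n-x_{n-1})$ for any bounded sequence $\{\theta_n\}$.

The next result extends [4, Corollary 3.1], where $\gamma\|A\|^2\le1$ is required.

**Corollary 3.1.** *Let $E_1,E_2$ be Hilbert spaces, and let $A,B,T,\lambda,\alpha_n,\beta$ be as in (H). In (2.6) and in the definition of $\Gamma$, let $S$ be any nonexpansive self-mapping of $E_1$. If $\Gamma\ne\emptyset$, $\gamma>0$ and $\gamma\|A\|^2\le2$, then $x_n\to P_\Gamma x_1$.*

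*Proof.* Here $c=1$, and $S$ is relatively nonexpansive by the demiclosedness principle [5]. Apply Theorem 3.1 with every $S_i$ equal to $S$, with $\sigma_i=1-\sqrt\beta$, and with $\sqrt\beta$ in place of $\beta$. This produces the same $y_n$ and the same $\Gamma$. ∎

We now show that the step size bound is optimal in every space covered by Theorem 3.1.

**Theorem 3.2.** *Let $E_1$ be smooth and 2-uniformly convex with best convexity constant $c$, and let $\gamma>2c$. Take $E_2=\mathbb R$, $B=0$ and $S_i=I$. Then there are an operator $A$ of norm one, a constant mapping $T$ and starting points $x_0=x_1$ such that $\Gamma\ne\emptyset$ and $\Gamma\cap C_2=\emptyset$. In particular, (2.6) does not converge to a point of $\Gamma$.*

*Proof.* By the maximality of $c$ and homogeneity, there are $w,h\in E_1$ with $\|h\|=1$ and $\phi(w+h,w)<\gamma/2$. Take

$$Ax=\langle x,J_1h\rangle,\qquad T\equiv Aw+\tfrac12,\qquad x_0=x_1=w.$$

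Then $\Gamma=\{p:\langle p-w,J_1h\rangle=\frac12\}$ is nonempty, $w_1=w$, and $J_1u_1-J_1w=\frac\gamma2J_1h$. By (2.7),

$$0\le\phi(w+h,u_1)=\phi(w+h,w)+\phi(w,u_1)-\gamma<\phi(w,u_1)-\tfrac\gamma2.$$

Hence, for every $p\in\Gamma$,

$$\phi(w,u_1)>\tfrac\gamma2=2\langle p-w,J_1u_1-J_1w\rangle,$$

and $p\notin C_2$ by Lemma 2.1(1). All later iterates, as long as they are defined, lie in the closed set $C_2$. ∎

By Theorems 3.1 and 3.2, Statement 2.1 with the added assumption $\bigcap_iF(S_i)\ne\emptyset$ holds for all data in a given space $E_1$ **if and only if** $2ck\ge1$. This inequality can fail.

**Example 3.1.** Give $\mathbb R^2$ the smooth norm defined by $\|x\|^2=3\|x\|_4^2+\|x\|_2^2$. Then

$$\phi(x,y)=3\phi_4(x,y)+\|x-y\|_2^2,$$

where $\phi_4$ is the functional (2.1) of $\|\cdot\|_4$. Away from the origin, the second derivative of $\|\cdot\|_4^2$ at $x$ in the direction $h$ is at most

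$$6\|x\|_4^{-2}\sum_jx_j^2h_j^2\le6\|h\|_4^2.$$

Thus $0\le\phi_4(x,y)\le3\|x-y\|_4^2$. Using also $\|\cdot\|_4\le\|\cdot\|_2$, we get

$$\tfrac14\|x-y\|^2\le\phi(x,y)\le3\|x-y\|^2.$$

So the space is 2-uniformly convex and 2-uniformly smooth, with $k^2\le3/2$. For $x=(1,t)$ and $y=(1,0)$,

$$\frac{\phi(x,y)}{\|x-y\|^2}=\frac{3(\sqrt{1+t^4}-1)+t^2}{4t^2}\to\frac14\qquad(t\to0),$$

so $c=1/4$. The value $\gamma=3/5$ satisfies $2c<\gamma<\min\{1/k,1/k^2\}$. By Theorem 3.2, Statement 2.1 is false, and replacing $k$ by $k^2$ does not repair it.

Reading $k$ as the best smoothness constant $k_*$ of $E_1^*$ does not help either. Indeed,

$$\phi(x,y)=\|Jy\|^2-\|Jx\|^2-2\langle x,Jy-Jx\rangle,$$

so Lemma 2.1(4) gives $2k_*^2\le1/c=4$, and again $\gamma<1/k_*$.

**Example 3.2.** The common fixed point assumption is needed even when $E_1=E_2=\mathbb R$. Put $s(x)=\frac12\sin\pi x$ and

$$S_1x=1-s(x)(x-1),\qquad S_ix=-1+s(x)(x+1)\quad(i\ge2).$$

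These mappings are continuous and $|s|\le\frac12$, so they are relatively nonexpansive, with $F(S_1)=\{1\}$ and $F(S_i)=\{-1\}$ for $i\ge2$. For $\delta_i=2^{-i}$ and $\sigma_i=\frac12$, we get $Sx=\frac12(x+s(x))$.

Take $A=I$, $B=0$, $T\equiv0$, $\gamma=\frac12$ and $x_0=x_1=\frac12$. Then $\Gamma=\{0\}$ and $u_1=v_1=\frac14$. Since $s(\frac14)>\frac14$, we have $y_1>v_1>0$. Hence $0\notin C_2$, and the iterates cannot converge to $0$.

## 4. THE APPLICATION

Let $E$ be smooth and 2-uniformly convex with best convexity constant $c$. Let $U:E\to E$ be relatively quasi-nonexpansive, and let $V:E\to E$ be a mapping. The hierarchical variational inequality considered in [4] asks for

$$x\in F(U)\quad\text{with}\quad\langle x-z,J(Vx-x)\rangle\ge0\quad\text{for all }z\in F(U). \tag{4.1}$$

By Lemma 2.1(3) and (2.4), its solutions are the fixed points of $P_{F(U)}\circ V$.

**Theorem 4.1.** *Suppose that $T=P_{F(U)}\circ V$ is relatively quasi-nonexpansive. Take $E_1=E_2=E$, $A=I$ and $0<\gamma\le2c$, and let the remaining data satisfy (H). Assume that the set $\Omega$ of solutions of (4.1) lying in $B^{-1}(0)\cap\bigcap_iF(S_i)$ is nonempty. Then the sequence generated by (2.6) converges strongly to $\Pi_\Omega x_1$.*

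*Proof.* The $S_i$ have a common fixed point, so $F(S)=\bigcap_iF(S_i)$, as shown in the proof of Theorem 3.1. Hence $\Gamma=\Omega$, and Theorem 3.1 applies. ∎

For $B=0$ and $S_i=I$, the set $\Omega$ is the whole solution set of (4.1).

## REFERENCES

[1] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221–239.

[2] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002), 441–453.

[3] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 341 (2008), 276–286.

[4] J.N. Ezeora, R.C. Ogbonna, An inertial algorithm for approximating solutions of split feasibility problems in real Banach spaces, Appl. Set-Valued Anal. Optim. 3 (2021), 117–131.

[5] W. Takahashi, Nonlinear Functional Analysis, Yokohama Publishers, Yokohama, 2000.

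[6] Y.I. Alber, Metric and generalized projection operators in Banach spaces: properties and applications, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, New York, 1996, 15–50.

[7] H.K. Xu, Inequalities in Banach spaces with applications, Nonlinear Anal. 16 (1991), 1127–1138.

[8] R.T. Rockafellar, On the maximality of sums of nonlinear monotone operators, Trans. Amer. Math. Soc. 149 (1970), 75–88.

[9] S. Matsushita, W. Takahashi, A strong convergence theorem for relatively nonexpansive mappings in a Banach space, J. Approx. Theory 134 (2005), 257–266.

[10] F. Kohsaka, W. Takahashi, The set of common fixed points of an infinite family of relatively nonexpansive mappings, in: Banach and Function Spaces II, Yokohama Publishers, Yokohama, 2008, 361–373.

[11] Z. Zhou, B. Tan, S. Li, An inertial shrinking projection algorithm for split common fixed point problems, arXiv:2004.04321.

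[12] Y. Kimura, W. Takahashi, On a hybrid method for a family of relatively nonexpansive mappings in a Banach space, J. Math. Anal. Appl. 357 (2009), 356–363.

[13] H.H. Bauschke, J. Chen, X. Wang, A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition, arXiv:1211.1639.

[14] H.H. Bauschke, J.M. Borwein, P.L. Combettes, Bregman monotone optimization algorithms, SIAM J. Control Optim. 42 (2003), 596–636.

[15] D.A. Lorenz, F. Schöpfer, S. Wenger, The linearized Bregman method via split feasibility problems: analysis and generalizations, arXiv:1309.2094.
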